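# Normality and Distance Estimates for State Constraints of Order Two and Higher under a Slowing-Down Condition

Claude

*Autonomous unpublished manuscript*

We consider optimal control problems with a free right end-point for autonomous $C^1$ systems of order $k\ge2$ with a compact control set. The position is confined to a closed set, possibly non-convex and with corners, whose Clarke tangent cones have non-empty interior. The classical inward pointing condition fails for such constraints. We introduce a pointwise substitute, which says that slowing down does not reduce the control authority and increases it in inward directions. Under this condition we prove linear $W^{1,1}$ distance estimates and the normal form of the maximum principle. These hold when the system starts at rest at an interior point or, more generally, when its initial state may be slowed down and moved inwards. For a start at rest on the boundary, the sharp estimate is $\varepsilon^{1/k}|\log\varepsilon|$. For $k=2$, in dimension at least two, the strict form of the condition is necessary and sufficient for the linear estimates to hold for all such constraint sets and to persist under small constant forces.

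*Keywords:* Optimal control, higher order state constraints, normality, neighboring feasible trajectories, mechanical systems

## 1. Introduction

Fix an integer $k\ge2$. The *state* of an arc $x(.)$ in $\mathbb R^n$ is $z=(z_0,\dots,z_{k-1}):=(x,\dot x,\dots,x^{(k-1)})$. We study the problem

$$(P)\begin{cases}\text{Minimize } J(z,u):=g(z(0),z(T))+\int_0^T L(t,z(t),u(t))\,dt\\ \text{subject to } x^{(k)}(t)=f(z(t),u(t)),\quad u(t)\in U\quad\text{a.e. } t\in[0,T],\\ z(t)\in\mathcal A:=A\times B_1\times\dots\times B_{k-1}\quad\text{for all } t\in[0,T],\\ z(0)\in E_0 .\end{cases}$$

The set $A$ is the region free of obstacles. The sets $B_j$, which may equal $\mathbb R^n$, limit the velocity, the acceleration and so on.

A *process* is a pair $(z,u)$, with $u$ measurable, that satisfies the dynamic and control constraints. It is *feasible* if $z$ stays in $\mathcal A$, and *admissible* if moreover $z(0)\in E_0$. An admissible process $(\bar z,\bar u)$ is a $W^{1,1}$ *local minimizer* if it minimizes $J$ among admissible processes with $\|z-\bar z\|_{W^{1,1}}$ small. A state is *at rest* if $z_1=\dots=z_{k-1}=0$.

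Necessary conditions involve the cost only when they are *normal*, that is, when the cost multiplier is non-zero. Rampazzo and Vinter [14] derived normality from linear estimates of the distance to the feasible trajectories. Such estimates are usually based on the inward pointing condition, which goes back to Soner [16]. It gives linear $L^\infty$ estimates for general closed sets [3], but linear $W^{1,1}$ estimates can fail at corners [1]. They hold under stronger conditions [10], and with a logarithmic loss for convex sets [6]. For convex sets, Bettiol and Facchi [2] and Bettiol, Khalil and Vinter [4] traced the difficulty to the left end-point. Linear estimates and normality hold if the initial state avoids the corners or may be moved inwards.

This theory excludes the most familiar state constraint, an obstacle in the way of a mechanical system. At a state of rest with $x\in\partial A$, no velocity of the system points into $\mathcal A$. For constraints of higher order, there are results on non-degeneracy [13], and on regularity and second-order conditions under linear independence hypotheses that include the active control constraints [5]. There are also distance estimates based on Lie brackets [7]. We know of no earlier pointwise condition that yields linear estimates and normality for $(P)$ and allows the controls to saturate. The difficulty is not local: by the time a vehicle is near a wall, it may be too late to brake.

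We show that the principle of [4] extends to these problems once the initial state is moved in a new direction, which slows the motion down. Under the pointwise condition $(H3)$ below we obtain:

* linear $W^{1,1}$ estimates and normality, without convexity of $A$, when the initial state may be slowed down and moved inwards, which is automatic at rest in $\operatorname{int}A$ (Theorems 2.1 and 3.1);
* normality of global minimizers for almost every prescribed initial speed, at an interior position and under a boundedness assumption (Theorem 2.2);
* the sharp estimate for a start at rest on $\partial A$ (Theorem 3.2 and Example 6.3).

For $k=2$ and $n\ge2$, the strict form of $(H3)$ characterizes the systems for which the linear estimates hold robustly for all obstacles (Corollary 3.4). For $k\ge3$ we prove only sufficiency. Unlike [4], we require the dynamics to be $C^1$ in the state.

Several tools are borrowed. Slowing a motion to free some torque is classical in robotics [12], [8]. Time delays are used in [16], [9], [3], averaging of past velocities in [6], [2], and inward pointing solutions of the variational equation in [11]. The penalization in Section 4 follows [14] and [4]. The central new step is Lemma 5.1, a monotonicity property of the pairing between the costate and the generator of time rescaling.

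**Notation.** $\mathbb B$ is the closed unit ball and $d_Y$ is the distance to $Y$. We write $T_Y^C$ and $N_Y^C$ for the Clarke cones, $N_Y$ for the limiting normal cone, and $\partial$, $\partial^C$ for the limiting and Clarke subdifferentials. By [15], for closed $Y$ we have $w\in\operatorname{int}T_Y^C(y)$ if and only if there is $c>0$ such that
$$y'+[0,c]\,(w+c\mathbb B)\subset Y\quad\text{for all } y'\in Y\cap(y+c\mathbb B).\tag{1}$$
If such vectors exist at every point of $Y$, the cones $N_Y^C$ are pointed and have closed graph.

We set $\phi(z,u):=(z_1,\dots,z_{k-1},f(z,u))$, so that $\dot z=\phi(z,u)$, and
$$S_\lambda z:=(z_0,\lambda z_1,\dots,\lambda^{k-1}z_{k-1}),\qquad \Lambda z:=(0,z_1,2z_2,\dots,(k-1)z_{k-1}),\qquad \iota w:=(w,0,\dots,0).$$
The map $S_\lambda$ multiplies the speed of a motion by $\lambda$, and $\Lambda$ is its derivative at $\lambda=1$. Constraint violation and the distance between processes are measured by
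$$\rho(z):=\max_{t}d_{\mathcal A}(z(t)),\qquad \mathbf d\big((z,u),(\hat z,\hat u)\big):=\|z-\hat z\|_{W^{1,1}}+\operatorname{meas}\{u\ne\hat u\},$$
where $\|z\|_{W^{1,1}}=\|z\|_{L^\infty}+\|\dot z\|_{L^1}$.

## 2. Main results

Call $(z,p,u)\in\mathbb R^{kn}\times\mathbb R^n\times U$ a *maximizing triple* if $u$ maximizes $p\cdot f(z,.)$ over $U$. Define
$$D(z,p,u):=p\cdot\big(kf(z,u)-f_z(z,u)\Lambda z\big).$$
In the following hypotheses, $Z\subset\mathbb R^{kn}$ is compact.

$(H1)$ $A$ is closed and $\operatorname{int}T_A^C(x)\neq\emptyset$ for all $x\in A$. Each $B_j$ is closed and convex, with $0\in\operatorname{int}B_j$.

$(H2)$ $U\subset\mathbb R^m$ is compact, and $f$ and $f_z$ are continuous.

$(H3)$ *(Slowing-down condition on $Z$.)* There is $\kappa\ge0$, with $\kappa=0$ if $k\ge3$, such that every maximizing triple with $z\in Z\cap\mathcal A$ satisfies:

* (a) $D(z,p,u)\ge-\kappa\,|p\cdot z_1|$;
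* (b) $D(z,p,u)>0$ if $-p\in N_A^C(z_0)\setminus\{0\}$ and $p\cdot z_1=0$.

$(H4)$ $E_0$ is closed and $g$ is locally Lipschitz. $L$ is measurable in $t$ and continuous in $u$. For $z$ in bounded sets, $L$ is bounded and Lipschitz in $z$, uniformly in $(t,u)$.

**Theorem 2.1.** *Let $(\bar z,\bar u)$ be a $W^{1,1}$ local minimizer for $(P)$. Assume $(H1)$–$(H4)$, with $Z$ a neighborhood of $\bar z([0,T])$, and*

$(H5)$ *at least one of the following holds:*

* (a) *there are $w\in\operatorname{int}T_A^C(\bar x(0))$ and $\delta>0$ such that $S_{1-\alpha}z+a\,\iota w\in E_0$ for all $z\in E_0\cap(\bar z(0)+\delta\mathbb B)$ and $a,\alpha\in[0,\delta]$;*
* (b) *on some interval $[0,t_1]$ we have $\bar z(t)\in\operatorname{int}\mathcal A$, and $\bar x^{(k)}(t)\in\operatorname{int}\operatorname{co}f(\bar z(t),U)$ on a subset of this interval of positive measure.*

*Then there exist $\psi\in W^{1,1}([0,T];\mathbb R^{kn})$, a finite Borel measure $\mu\ge0$ and a bounded Borel function $\gamma$ such that, with $q(t):=\psi(t)+\int_{[0,t]}\gamma\,d\mu$,*

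(i) $\gamma(t)\in N^C_{\mathcal A}(\bar z(t))$ *$\mu$-a.e.;*

(ii) $-\dot\psi(t)\in\phi_z(\bar z(t),\bar u(t))^\top q(t)-\partial_z^CL(t,\bar z(t),\bar u(t))$ *a.e.;*

(iii) $(\psi(0),-q(T))\in\partial g(\bar z(0),\bar z(T))+N_{E_0}(\bar z(0))\times\{0\}$;

(iv) *$\bar u(t)$ maximizes $q(t)\cdot\phi(\bar z(t),.)-L(t,\bar z(t),.)$ over $U$, a.e.*

When the initial state is prescribed and not at rest, normality can fail (Example 6.2). For global minimizers this happens only at exceptional speeds.

**Theorem 2.2.** *Assume $(H1)$–$(H4)$, with $(H3)$ valid on every compact set. Let $z^*$ be a state with $z_0^*\in\operatorname{int}A$. Suppose that the feasible trajectories issuing from the states $S_\lambda z^*$, $0<\lambda\le1$, are uniformly bounded. Then, for almost every $\lambda\in(0,1]$, every global minimizer for $(P)$ with $E_0=\{S_\lambda z^*\}$ satisfies the conclusions of Theorem 2.1.*

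Both theorems are proved in Section 4.

**Remark 2.3.** (a) *Mechanical systems.* Suppose that $f(z,u)=Q(z)+G(x,u)$, where $Q(S_\lambda z)=\lambda^kQ(z)$. Then $D=k\max_{u'}p\cdot G(x,u')$ on maximizing triples. So $(H3)$ holds on every compact set if
$$0\in\operatorname{co}G(x,U)\quad\text{and}\quad\operatorname{co}G(x,U)\cap\operatorname{int}T_A^C(x)\ne\emptyset\qquad\text{for all } x\in A.\tag{2}$$
For $k=2$ this covers Lagrangian systems with bounded forces, $Q$ being the Coriolis and centrifugal term. Condition (2) says that the convexified system can hold still and can accelerate inwards from rest. It does not require full actuation. If $0\in\operatorname{int}\operatorname{co}G(x,U)$ for all $x$, it holds for every $A$ satisfying $(H1)$. When $k=2$ one may also add a drag $-\varphi(x,\dot x)\dot x$, with $\varphi$ scalar and $C^1$, since this changes $D$ by a locally bounded multiple of $p\cdot\dot x$.

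(b) *Geometric meaning for $k=2$.* For orthogonal unit vectors $e$ and $p$, set
$$\mathcal K(\lambda):=\lambda^{-2}\max_{u\in U}p\cdot f(x,\lambda e,u).\tag{3}$$
This is the largest curvature towards $p$ of a path followed with velocity $\lambda e$. For fixed $u$, the derivative of $\lambda^{-2}p\cdot f(x,\lambda e,u)$ is $-\lambda^{-3}D$. Thus the condition
$$D(z,p,u)>0\quad\text{for all maximizing triples with } p\neq0,\ p\cdot z_1=0\tag{T}$$
says that a slower vehicle can turn more tightly. By compactness, $(T)$ on $Z$ implies $(H3)$ on $Z$ for every $A$.

(c) *The left end-point.* $(H5)(a)$ is the counterpart of hypothesis $(H5)(b)$ in [4]. It holds with $w=0$ if $E_0$ is a single state of rest with position in $\operatorname{int}A$. It also holds if $E_0=\mathbb R^{kn}$.

## 3. $W^{1,1}$ estimates

The results of this section are proved in Section 5.

**Theorem 3.1.** *Assume $(H1)$–$(H3)$.*

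(i) *Let $X\subset A$ be compact, and let $w\in\operatorname{int}T_A^C(x)$ for all $x\in X$. There is $K>1$ with the following property. Take any process $(\hat z,\hat u)$ with values in $Z$ and $d_X(\hat x(0))\le1/K$, and any $\alpha>0$ with $K\rho(\hat z)\le\alpha\le1/K$. Then there is a process $(z,u)$ such that*
$$z(t)+\frac\alpha K\,\mathbb B\subset\mathcal A\ \text{ on }[0,T],\qquad\mathbf d\big((z,u),(\hat z,\hat u)\big)\le K\alpha,\tag{4}$$
*and $z(0)=S_{1-\alpha}\hat z(0)+a\,\iota w$ for some $a\in[0,K\alpha]$.*

(ii) *Let $\bar z$ be a feasible trajectory with values in $Z$ that satisfies $(H5)(b)$. There is $K>1$ such that, for any process with $\|\hat z-\bar z\|_{L^\infty}\le1/K$ and any $\alpha>0$ with $K\rho(\hat z)\le\alpha\le1/K$, some process satisfies (4) and $z(0)=\hat z(0)$.*

The choice $\alpha=K\rho(\hat z)$ gives a linear estimate. If $X\subset\operatorname{int}A$, $w=0$ and $\hat z(0)$ is at rest, part (i) leaves the initial state unchanged. In that case a feasible motion can also be given a safety margin $\varepsilon$ by changing its control on a set of measure $O(\varepsilon)$.

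The next theorem keeps an initial state of rest fixed even at a corner of $A$.

**Theorem 3.2.** *Assume $(H1)$–$(H3)$. There is $K>1$ with the following property. Let $(\hat z,\hat u)$ be a process with values in $Z$ that starts at rest at a point of $A$. Let $\varepsilon>0$ satisfy $\rho(\hat z)\le\varepsilon\le1/K$. Then there is a feasible process with $z(0)=\hat z(0)$ and*
$$\|z-\hat z\|_{L^\infty}\le K\varepsilon^{1/k},\qquad\mathbf d\big((z,u),(\hat z,\hat u)\big)\le K\varepsilon^{1/k}|\log\varepsilon|.$$

Both rates are optimal for every $k\ge2$ (Example 6.3).

We turn to the converse. If the inequality in $(T)$ is reversed at a single triple, there is no estimate with any modulus, even for a round obstacle.

**Theorem 3.3.** *Let $k=2$, $n\ge2$ and $B_1=\mathbb R^n$, and assume $(H2)$. Let $(z^*,p,u)$ be a maximizing triple with $p\cdot z_1^*=0$ and $D(z^*,p,u)<0$. Let $Z$ be a neighborhood of $z^*$. Then there exist $T>0$, $\eta>0$, a set $A$ which is the complement of an open ball, and trajectories $\hat z^i$ with values in $Z$, such that:*

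* *$\hat x^i(0)$ converges to a point of $\operatorname{int}A$, and $\rho(\hat z^i)\to0$;*
* *no feasible trajectory starts from $S_{1-\alpha}\hat z^i(0)$ with $0\le\alpha\le\eta$.*

**Corollary 3.4.** *Let $k=2$, $n\ge2$ and $B_1=\mathbb R^n$, assume $(H2)$, and let $\Omega\subset\mathbb R^{2n}$ be open. The following are equivalent.*

(a) *$(T)$ holds at all states of $\Omega$.*

(b) *For each compact $Z\subset\Omega$ there is $\delta>0$ such that the conclusion of Theorem 3.1(i), with $w=0$, holds for the dynamics $f+f_0$. Here $f_0\in\delta\mathbb B$ is any constant vector, $T>0$ is arbitrary, $A$ is any set satisfying $(H1)$, and $X$ is any compact subset of $\operatorname{int}A$.*

## 4. Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** *Step 1.* Let $(\hat z,\hat u)$ be a process with $\hat z(0)\in E_0$, with $\rho(\hat z)>0$ and with $\|\hat z-\bar z\|_{W^{1,1}}$ small. Apply Theorem 3.1 with $\alpha=K\rho(\hat z)$, using part (i) with $X=\{\bar x(0)\}$ under $(H5)(a)$, and part (ii) under $(H5)(b)$.

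The resulting process is admissible and close to $\bar z$ in $W^{1,1}$. By $(H4)$, $J$ is Lipschitz with respect to $\mathbf d$ on bounded sets of processes. Hence there is a constant $\Pi$ such that
$$J(\bar z,\bar u)\le J(\hat z,\hat u)+\Pi\rho(\hat z)\tag{5}$$
for all processes with $\hat z(0)\in E_0$ and $\|\hat z-\bar z\|_{W^{1,1}}$ small.

*Step 2.* Add a constant scalar state $s$ with free initial value. By (5), $(\bar z,\bar u)$ together with $s=0$ is a $W^{1,1}$ local minimizer of $J+\Pi s(T)$ under the state constraint $d_{\mathcal A}(z)-s\le0$.

Apply the state constrained maximum principle [17, Theorem 9.3.1], treating the running cost as a further state. It provides $\lambda_0\ge0$, $\psi$ and $\mu$, not all zero, and $\gamma(t)\in\partial^Cd_{\mathcal A}(\bar z(t))$, such that (ii)–(iv) hold with $\lambda_0g$ and $\lambda_0L$ in place of $g$ and $L$. Property (i) follows from $\partial^Cd_{\mathcal A}\subset N_{\mathcal A}^C$.

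The transversality conditions for $s$ give $\mu([0,T])=\lambda_0\Pi$. If $\lambda_0=0$, then $\mu=0$ and $\psi(T)=0$, so the adjoint equation gives $\psi\equiv0$. This is impossible, and we may normalize $\lambda_0=1$. □

**Proof of Theorem 2.2.** Let $V(\lambda)\in(-\infty,+\infty]$ be the infimum cost for $E_0=\{S_\lambda z^*\}$. Use Theorem 3.1(i) with $Z$ a large ball, $X=\{z_0^*\}$ and $w=0$. Applied to feasible processes, it gives
$$V((1-\alpha)\lambda)\le V(\lambda)+C\alpha\qquad\text{for } 0<\alpha\le1/K.$$
Thus $V(\lambda)+C\log\lambda$ is non-decreasing, and $V$ is differentiable at almost every point where it is finite.

Fix such a point $\lambda$ and a minimizer. Let $(\hat z,\hat u)$ be a nearby infeasible process with the same initial state. Theorem 3.1(i), with $\alpha=K\rho(\hat z)$, yields
$$J(\hat z,\hat u)\ge V((1-\alpha)\lambda)-C\alpha\ge V(\lambda)-C'\rho(\hat z).$$
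This is (5), and Step 2 above applies. □

## 5. Proofs of the results of Section 3

Until the proof of Theorem 3.3 we assume $(H1)$–$(H3)$. All the trajectories that we construct stay close to $Z$. After a cut-off away from $Z$, we may therefore suppose that $f$ and $f_z$ are bounded and uniformly continuous.

We use relaxed controls $\sigma$, whose values are probability measures on $U$. Ordinary controls are identified with Dirac measures, and $f(z,.)$ is extended linearly to signed measures. The following facts are standard [18]. Every sequence of relaxed processes with values in $Z$ has a subsequence $(z^i,\sigma^i)$ converging to a relaxed process $(z,\sigma)$. Along it, $z^i\to z$ uniformly, while $\phi(z^i,\sigma^i)\to\phi(z,\sigma)$ and $\phi_z(z^i,\sigma^i)\to\phi_z(z,\sigma)$ weakly\* in $L^\infty$.

In Lemmas 5.1–5.3, $(z,\sigma)$ is a feasible relaxed process with values in $Z$. Set $M(t):=\phi_z(z(t),\sigma(t))$, and let $\Phi(s,t)$ be the associated transition matrix. For $t>0$ define the open convex cone
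$$\mathcal T(t):=\big(\operatorname{int}T_A^C(x(t))-\mathbb R_+\dot x(t)\big)\times\prod_{j=1}^{k-1}\operatorname{int}T^C_{B_j}(z_j(t)).$$
Define $\mathcal T(0)$ in the same way, but without the term $-\mathbb R_+\dot x$. By (1), the graph of $\mathcal T$ is open in $[0,T]\times\mathbb R^{kn}$. The polar cones are $\mathcal N(0)=N^C_{\mathcal A}(z(0))$ and
$$\mathcal N(t)=\{\gamma\in N_{\mathcal A}^C(z(t)):\ \gamma_0\cdot\dot x(t)\ge0\}\qquad(t>0).$$
The extra direction $-\dot x$ points back along the path. It is what allows us to dispense with convexity of $A$.

**Lemma 5.1.** *Let $\mu\ge0$ be a locally finite measure on $(0,T]$, and let $\gamma(t)\in\mathcal N(t)$ be a Borel field of unit vectors, defined $\mu$-a.e. Set*
$$q(t):=-\int_{(t,T]}\Phi(s,t)^\top\gamma(s)\,d\mu(s),\qquad p:=q_{k-1},\qquad y(t):=q(t)\cdot\Lambda z(t).\tag{6}$$
*Suppose that $\sigma(t)$ is concentrated on maximizers of $p(t)\cdot f(z(t),.)$ for a.e. $t$, and that $\limsup_{t\downarrow0}y(t)\ge0$. Then $\mu=0$.*

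**Proof.** We have $dq=-M^\top q\,dt+\gamma\,d\mu$ and $q(T)=0$.

*Step 1.* We claim that $H(t):=q(t)\cdot\dot z(t)$ satisfies
$$-H(t)\ge\int_{(t,T]}\gamma_0\cdot\dot x\,d\mu\ge0\qquad\text{a.e.}\tag{7}$$
Fix $t>0$ at which $z$ is differentiable. For $0<\eta<t$, put $z^\eta(s):=(z(s)-z(s-\eta))/\eta$. Integration by parts gives
$$-q(t)\cdot z^\eta(t)=\int_{(t,T]}\gamma\cdot z^\eta\,d\mu+\int_t^Tq\cdot(\dot z^\eta-Mz^\eta)\,ds.$$
By the maximum condition, for a.e. $s$,
$$\begin{aligned}q(s)\cdot\dot z^\eta(s)&\ge\eta^{-1}q(s)\cdot\big[\phi(z(s),\sigma(s-\eta))-\phi(z(s-\eta),\sigma(s-\eta))\big]\\&=q(s)\cdot M(s-\eta)z^\eta(s)+o(1),\end{aligned}$$
uniformly as $\eta\to0$. Translation is continuous in $L^1$, so the lower limit of the second integral is non-negative.

In the first integral, $\gamma_j\cdot z_j^\eta\ge0$ for $j\ge1$, because $B_j$ is convex. Also $z_0^\eta\to\dot x$ uniformly, because $k\ge2$. This proves (7).

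*Step 2.* Direct calculation gives
$$\Lambda\phi-\phi_z\Lambda z=-\phi+(0,\dots,0,\,kf-f_z\Lambda z).$$
With $\bar D(t):=\int_UD(z(t),p(t),u)\,\sigma(t)(du)$, it follows that
$$dy=(\bar D-H)\,dt+\gamma\cdot\Lambda z\,d\mu.\tag{8}$$
If $k=2$, then $y=p\cdot\dot x$. Hence $(H3)(a)$ gives $\bar D+\kappa|y|\ge0$ for every $k$. Since $0\in\operatorname{int}B_j$, we also have $\gamma\cdot\Lambda z\ge c\sum_{j\ge1}|\gamma_j|$ for some $c>0$. Therefore
$$d\pi:=(\bar D+\kappa|y|)\,dt+(-H)\,dt+\gamma\cdot\Lambda z\,d\mu$$
is a sum of three non-negative measures.

Let $\vartheta(t):=\exp(\kappa\int_0^t\operatorname{sgn}y\,ds)$. Then (8) reads $d(\vartheta y)=\vartheta\,d\pi$. As $y(T)=0$, we obtain
$$\vartheta(t)y(t)=-\int_{(t,T]}\vartheta\,d\pi.$$
The assumption on $y$ forces $\pi=0$ and $y\equiv0$. Using (7) as well, we conclude that
$$\bar D=0\ \text{ a.e.},\qquad\gamma_1=\dots=\gamma_{k-1}=0\ \text{ and }\ \gamma_0\cdot\dot x=0\quad\mu\text{-a.e.}\tag{9}$$

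*Step 3.* Suppose that $\mu\ne0$, and let $\tau>0$ be the largest point of its support. The block of $\Phi(s,t)$ that maps the last component to the first is $\frac{(s-t)^{k-1}}{(k-1)!}(I+O(s-t))$. For $t<\tau$, set
$$m(t):=\int_{(t,\tau]}\frac{(s-t)^{k-1}}{(k-1)!}\,d\mu(s)>0.$$
Then $-p(t)/m(t)$ is within $O(\tau-t)$ of an average of the unit vectors $\gamma_0(s)$, $s\in(t,\tau]$. By (9), and because $N_A^C$ has closed graph, its distance from
$$\Xi:=\operatorname{co}\{v\in N_A^C(x(\tau)):\ |v|=1,\ v\cdot\dot x(\tau)=0\}$$
tends to zero as $t\uparrow\tau$.

The compact set $\Xi$ does not contain $0$, since the normal cone is pointed. The set of maximizing triples is closed. So $(H3)(b)$ gives $D(z(t),p(t),u)>0$ for all maximizers $u$ and all $t<\tau$ close to $\tau$. This contradicts $\bar D=0$. □

A *variation* is a solution of
$$\dot\xi=M\xi+\beta\big(\phi(z,\sigma')-\phi(z,\sigma)\big),\tag{10}$$
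where $\beta\ge0$ is a constant and $\sigma'$ is a relaxed control. The variations form a convex cone.

**Lemma 5.2.** *Let $w\in\operatorname{int}T_A^C(x(0))$.*

(i) *There is a variation with $\xi(0)=a\,\iota w-\Lambda z(0)$ for some $a\ge0$, and $\xi(t)\in\mathcal T(t)$ on $[0,T]$.*

(ii) *If $z$ satisfies $(H5)(b)$, there is a variation with $\xi(0)=0$ and $\xi(t)\in\mathcal T(t)$ on $[0,T]$.*

(iii) *Suppose that $z(0)$ is at rest. Let $\zeta:[0,T]\to\mathbb R^{kn}$ be continuous, with $\zeta_0(t)=-t^{k-1}w$ near $t=0$. Then there is a variation with $\xi(0)=0$ and $\xi(t)-\zeta(t)\in\mathcal T(t)$ on $(0,T]$.*

**Proof.** The continuous selections of $\mathcal T$ form an open convex cone $\mathcal C\subset C([0,T];\mathbb R^{kn})$. A partition of unity shows that it is non-empty.

Let $\nu$ be a vector measure that is non-positive on $\mathcal C$, and write $d\nu=\gamma\,d\mu$ with $|\gamma|=1$. Then $\gamma(t)\in\mathcal N(t)$ $\mu$-a.e. Indeed, $\chi v$ lies in the closure of $\mathcal C$ whenever $\chi\ge0$ is continuous and supported in the open set $\{t:v\in\mathcal T(t)\}$. It suffices to test with these functions, for $v$ in a countable dense set.

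With $q$ as in (6), every variation satisfies
$$\int_{[0,T]}\xi\cdot d\nu=\xi(0)\cdot\big(\nu(\{0\})-q(0)\big)-\beta\int_0^Tp\cdot\big(f(z,\sigma')-f(z,\sigma)\big)\,dt.\tag{11}$$

(i) Consider the cone of variations with $\xi(0)=a\,\iota w-\alpha\Lambda z(0)$, where $a,\alpha\ge0$. Suppose that it misses $\mathcal C$. Then some $\nu\neq0$ is non-negative on it and non-positive on $\mathcal C$. By (11), the maximum condition holds and
$$y(0)\ge\nu(\{0\})\cdot\Lambda z(0)\ge0.$$
Since $y$ is right continuous, Lemma 5.1 shows that $\nu$ is concentrated at $0$. Then (11) gives $\nu(\{0\})\cdot(\iota w-\Lambda z(0))\ge0$. But $\iota w-\Lambda z(0)$ belongs to the open cone $\mathcal T(0)$, so $\nu=0$, a contradiction.

Some such variation therefore lies in $\mathcal C$. As $\mathcal C$ is an open cone, we may arrange first that $\alpha>0$, and then that $\alpha=1$.

(ii) Argue in the same way with $\xi(0)=0$. Now $\nu$ vanishes on $[0,t_1]$. The maximum condition forces $p=0$ on a subset of $[0,t_1]$ of positive measure. Almost everywhere on this subset, the equations $\dot q_j=-q_{j-1}-f_{z_j}^\top p$ give successively $q_{k-2}=0,\dots,q_0=0$. Since $q$ solves a homogeneous linear equation on $[0,t_1]$, it vanishes there. So $y(0)=0$, and Lemma 5.1 gives the contradiction $\nu=0$.

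(iii) Write $\xi^\sharp:=(t^{1-k}\xi_0,\xi_1,\dots,\xi_{k-1})$, and define $\zeta^\sharp$ likewise. If $\xi(0)=0$, then $\xi_0=O(t^k)$. So $\xi^\sharp$ and $\zeta^\sharp$ extend continuously to $t=0$, with $\xi^\sharp(0)=0$ and $-\zeta^\sharp(0)\in\mathcal T(0)$. It suffices to find $\xi$ with $\xi^\sharp-\zeta^\sharp\in\mathcal C$.

If there is none, separation gives a finite measure $\nu^\sharp\ne0$, non-positive on $\mathcal C$, such that
$$\int\xi^\sharp\cdot d\nu^\sharp\ge0\ge\int\zeta^\sharp\cdot d\nu^\sharp$$
for all variations with $\xi(0)=0$. On $(0,T]$ put $\nu:=(t^{1-k}\nu_0^\sharp,\nu_1^\sharp,\dots,\nu^\sharp_{k-1})$. This measure is locally finite and its direction lies in $\mathcal N(t)$. Variations that vanish near $0$ yield the maximum condition.

Since $z(0)$ is at rest, $z_j(t)=O(t^{k-j})$ for $j\ge1$. Hence $\Phi(s,t)\Lambda z(t)=O(t)$ for $s\ge t$, and by Taylor's formula its first component is $O(ts^{k-1})$. It follows that $y(t)=O(t)$. By Lemma 5.1, $\nu^\sharp$ is a non-zero atom at $0$. Then $\int\zeta^\sharp\cdot d\nu^\sharp>0$, a contradiction. □

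**Lemma 5.3.** *Let relaxed processes $(z^i,\sigma^i)$ converge to $(z,\sigma)$, and let $0<\alpha_i\to0$. Let $\xi$ solve (10), let $\zeta$ be continuous, and let $I\subset[0,T]$ be a compact interval. Assume that:*

* *$\xi(t)-\zeta(t)\in\mathcal T(t)$ on $I$;*
* *$d_{\mathcal A}(z^i+\alpha_i\zeta)=o(\alpha_i)$, uniformly on a neighborhood of $I$ in $[0,T]$.*

*Let $\tilde z^i$ be the trajectory with control $(1-\beta\alpha_i)\sigma^i+\beta\alpha_i\sigma'$ and initial state $z^i(0)+\alpha_i\xi(0)+o(\alpha_i)$. Then there is $c>0$ such that $\tilde z^i(t)+c\alpha_i\mathbb B\subset\mathcal A$ for all $t\in I$ and all large $i$.*

**Proof.** By Gronwall's inequality, the functions $(\tilde z^i-z^i)/\alpha_i$ are bounded and equi-Lipschitz. By the weak\* convergences recalled above, each of their uniform limit points solves (10) with initial value $\xi(0)$. So they converge uniformly to $\xi$.

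If the assertion fails, then along a subsequence there are times $t_i\to t\in I$ and points
$$z^i(t_i)+\alpha_i(\xi(t)+o(1))\notin\mathcal A.$$
Write $\xi_0(t)-\zeta_0(t)=w'-\theta\dot x(t)$, where $w'\in\operatorname{int}T_A^C(x(t))$ and $\theta\ge0$, with $\theta=0$ if $t=0$. Since $\dot x^i\to\dot x$ uniformly, the first component of the point above equals
$$(x^i+\alpha_i\zeta_0)(t_i-\theta\alpha_i)+\alpha_i(w'+o(1)).$$
The first term tends to $x(t)$ and is within $o(\alpha_i)$ of $A$. By (1), the sum lies in $A$ for large $i$. The same argument with $\theta=0$ places the other components in the sets $B_j$. This is a contradiction. □

The last lemma is a standard chattering argument, with control of the error near $t=0$.

**Lemma 5.4.** *Let $\tilde z$ be a relaxed trajectory with control $(1-\theta(t))\hat u(t)+\theta(t)\sigma'(t)$, where $\hat u$ is an ordinary control and $0\le\theta\le1$. For every $\delta>0$ there is a process $(z,u)$ with*
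$$|z(t)-\tilde z(t)|\le\delta t,\qquad|x(t)-\tilde x(t)|\le\delta t^k,\qquad\operatorname{meas}\{u\ne\hat u\}\le\int_0^T\theta\,dt.$$

**Proof.** Partition $(0,T]$ by the points $T(1+\eta)^{-j}$, $j\ge0$. The pair $(\tilde x^{(k)}(t),\theta(t))$ lies in the convex hull of the compact set
$$\{(f(\tilde z(t),\hat u(t)),0)\}\cup\big(f(\tilde z(t),U)\times\{1\}\big).$$
By Aumann's convexity theorem, on each interval of the partition some selection of this set has the same integral as that pair. Measurable selection then gives a control $u$ with the required measure bound and
$$\Big|\int_0^t\big(f(\tilde z,u)-\tilde x^{(k)}\big)\,ds\Big|\le C\eta t.$$
For $z(0)=\tilde z(0)$, Gronwall's inequality yields $|z(t)-\tilde z(t)|\le C'\eta t$. Integrate $k-1$ times and take $\eta$ small. □

**Proof of Theorem 3.1.** Suppose that (i) fails. For each large integer $i$, choose a process $(\hat z^i,\hat u^i)$ and a number $\alpha_i$ for which the assertion fails with $K=i$. Then $\alpha_i\to0$ and $\rho(\hat z^i)=o(\alpha_i)$. A subsequence converges to a feasible relaxed process with values in $Z$ and $x(0)\in X$.

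Take $\xi$ from Lemma 5.2(i). Apply Lemma 5.3 with $\zeta=0$, $I=[0,T]$ and initial states $S_{1-\alpha_i}\hat z^i(0)+a\alpha_i\iota w$. Then apply Lemma 5.4. We obtain processes with these initial states such that
$$z^i(t)+\tfrac12c\alpha_i\mathbb B\subset\mathcal A,\qquad\operatorname{meas}\{u^i\ne\hat u^i\}\le\beta T\alpha_i.$$
By Gronwall's inequality, $\|z^i-\hat z^i\|_{W^{1,1}}\le C\alpha_i$. The constants $a,\beta,c,C$ do not depend on $i$. So the assertion holds with $K=i$ for large $i$, a contradiction.

For (ii), the limit trajectory is $\bar z$. Use Lemma 5.2(ii), and keep the initial states $\hat z^i(0)$. □

**Proof of Theorem 3.2.** Again take counterexamples for $K=i\to\infty$, so that $\varepsilon_i\to0$. We may assume that they converge to a feasible relaxed process $(z,\sigma)$, which starts at rest. We prove the conclusion for large $i$ with constants independent of $i$, and we drop the index.

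*Step 1: a push followed by an averaged delay.* At a state of rest, $D=kp\cdot f$. By $(H3)(b)$ and separation, there is a probability measure $\sigma^0$ with
$$w:=f(z(0),\sigma^0)\in\operatorname{int}T_A^C(x(0)).$$
Choose $c>0$ such that (1) holds for $A$, $x(0)$ and $w$ with the constant $4c$. Put
$$r:=(k!\,\varepsilon/c)^{1/k},\qquad b(t):=\frac{t^k-(t-r)_+^k}{k!}\ \ge\ \frac{\min(r,t)\,t^{k-1}}{k!}.$$
For a number $N\ge2$ to be chosen, define probability measures
$$\omega(t):=\begin{cases}\dfrac1r\displaystyle\int_{t-r}^t\hat u(s)\,ds,&r\le t\le Nr,\\[2mm](Nr/t)^N\omega(Nr)+Nt^{-N}\displaystyle\int_{Nr}^ts^{N-1}\hat u(s)\,ds,&t>Nr.\end{cases}$$
Here $\hat u(s)$ denotes the Dirac measure. Note that $t\dot\omega=N(\hat u-\omega)$ for $t>Nr$. Let $\check z$ start from $\hat z(0)$ with the control
$$\check\sigma(t):=\begin{cases}\sigma^0,&0\le t<r,\\\hat u(t-r),&r\le t\le Nr,\\(1-Nr/t)\,\hat u(t)+(Nr/t)\,\omega(t),&t>Nr.\end{cases}$$
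The total weight not given to $\hat u$ is at most $Nr(1+\log(T/(Nr)))$. In particular, $(\check z,\check\sigma)$ also converges to $(z,\sigma)$.

*Step 2: clearance near the initial time.* The constants in the $O(.)$ terms of this step do not depend on $N$. Write $F(.):=f(\hat z(0),.)$.

The signed measure $\Delta(t):=\int_0^t(\check\sigma-\hat u)\,ds$ has total variation at most $2r$. It equals $r(\sigma^0-\omega(t))$ for $t\ge r$. Integration by parts gives $\int_0^tf(\hat z,\dot\Delta)\,ds=F(\Delta(t))+O(rt)$. By Gronwall's inequality,
$$\|\check z-\hat z\|_{L^\infty}=O(r),\qquad\check x^{(k-1)}(t)-\hat x^{(k-1)}(t)=F(\Delta(t))+O(rt).\tag{12}$$

Extend $\hat x$ by a constant to $t<0$, and put
$$d(t):=\check x(t)-\hat x(t-r)-b(t)F(\sigma^0).$$
This function belongs to $W^{k,\infty}$, and its derivatives of order less than $k$ vanish at $0$. For $t\le r$ we have $d^{(k-1)}=O(t^2)$. For $t\ge r$, (12) gives
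$$d^{(k-1)}(t)=\Theta(t)+O(rt),\qquad\Theta(t):=\int_{t-r}^tF(\hat u)\,ds-rF(\omega(t)).$$
The function $\Theta$ vanishes on $[r,Nr]$. For $t\ge Nr$, another integration by parts gives
$$\int_{Nr}^t\Theta\,ds=r\int_{Nr}^tF(\hat u-\omega)\,ds+O(r^2)=\frac rN\int_{Nr}^ts\,\frac d{ds}F(\omega)\,ds+O(r^2)=O(rt/N).$$
Since $k\ge2$, integrating $d^{(k-1)}$ a total of $k-1$ times yields $|d(t)|\le C\,b(t)(t+1/N)$.

Fix $N$ large and then $\tau>0$ small. Since $F(\sigma^0)\to w$, for large $i$ we have
$$|\check x(t)-\hat x(t-r)-b(t)w|\le cb(t)\quad\text{on }[0,\tau].$$
Also $d_A(\hat x(t-r))\le cb(t)$. Indeed, the left side is zero for $t\le r$, and is at most $\varepsilon=cb(r)$ afterwards. By (1),
$$\check x(t)+2cb(t)\mathbb B\subset A\quad\text{on }[0,\tau].\tag{13}$$
For $\tau$ small, the components $\check z_j$, $j\ge1$, also stay in fixed compact subsets of $\operatorname{int}B_j$ on this interval.

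*Step 3: correction on the remaining interval.* Choose a continuous function $W(t)\in\operatorname{int}T^C_{\mathcal A}(z(t))$ with $W_0=w$ on $[0,\tau]$. By (12), $\rho(\check z)=O(r)$. So (1) and compactness give a constant $R>0$ such that $\check z+RrW$ stays in $\mathcal A$ for large $i$.

Take $c'>0$ with $c'|w|\le c/k!$. Take a continuous function $\chi$ with $-c't^{k-1}\le\chi(t)\le R$, equal to $-c't^{k-1}$ near $0$ and to $R$ on $[\tau,T]$. Set $\zeta:=\chi W$. Then, for large $i$,
$$\check z(t)+r\zeta(t)\in\mathcal A\quad\text{on }[r,T].$$
On $[r,\tau]$ this follows from (13) where $\chi\le0$, and from (13) and (1) where $\chi>0$.

Let $\xi$ be given by Lemma 5.2(iii), applied with $c'w$. Let $\tilde z$ start from $\hat z(0)$ with the control $(1-\beta r)\check\sigma+\beta r\sigma'$. Then $\|\tilde z-\check z\|_{L^\infty}\le Cr$ and $|\tilde x(t)-\check x(t)|\le Crt^k$. By (13), there is a fixed $\tau_1\in(0,\tau]$ such that $\tilde x(t)+cb(t)\mathbb B\subset A$ on $[0,\tau_1]$. By Lemma 5.3, $\tilde z$ lies in $\operatorname{int}\mathcal A$ on $[\tau_1,T]$.

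Lemma 5.4, with $\delta$ small depending on $i$, now gives a feasible process. It is within $O(r)$ of $\hat z$ in $L^\infty$, and its control differs from $\hat u$ on a set of measure $O(r|\log r|)$. Gronwall's inequality gives the $W^{1,1}$ bound. □

**Proof of Theorem 3.3.** Normalize $|p|=1$. If $z_1^*=0$, then $D<0$ for all controls at all nearby states, and we may replace $z_1^*$ by a small non-zero vector orthogonal to $p$. So assume that $z^*=(x^*,\lambda_1e)$, with $|e|=1$ and $\lambda_1>0$.

By Remark 2.3(b), the function (3) at $x^*$ satisfies $\mathcal K(\lambda_2)>\mathcal K(\lambda_1)$ for all $\lambda_2>\lambda_1$ close to $\lambda_1$. Fix such a $\lambda_2$, and choose $\varrho>0$ with $\varrho|\mathcal K|\le1/4$ on $[\lambda_1,\lambda_2]$. For small $\ell>0$ and $|s|\le1/2$, set
$$T:=\frac{2\ell}{\lambda_1},\qquad x_c:=x^*+\ell e-\varrho p,\qquad A:=\{|x-x_c|\ge\varrho\},\qquad x^s:=x^*-\frac{s\ell^2}{2\varrho}\,p.$$

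Consider a trajectory from $(x^s,\lambda e)$, with $\lambda\in[\lambda_1,\lambda_2]$. It stays in $Z$ if $\lambda_2-\lambda_1$ and $\ell$ are small. With $\theta:=\lambda t/\ell$, Taylor's formula gives
$$\ell^{-2}\big(|x(t)-x_c|^2-\varrho^2\big)\le-s+(\theta-1)^2+\varrho\mathcal K(\lambda)\theta^2+O(\ell),$$
with equality for a suitable constant control. Taking $t=0$ shows that $x^s\in\operatorname{int}A$.

Let $m(s,\lambda)$ be the supremum, over all controls, of the minimum of the left side on $[0,T]$. The function $m$ is continuous, and uniformly
$$m(s,\lambda)=-s+\frac{\varrho\mathcal K(\lambda)}{1+\varrho\mathcal K(\lambda)}+O(\ell).$$
Fix $\ell$ so small that $m(-\frac12,.)>0>m(\frac12,.)$ and $m(.,\lambda_2)>m(.,\lambda_1)$. Let $s^*$ be the largest zero of $\max_\lambda m(s,\lambda)$, and let $m(s^*,\lambda^*)=0$. Then $\lambda^*>\lambda_1$.

For $s_i\downarrow s^*$ there are trajectories from $(x^{s_i},\lambda^*e)$ whose violation tends to zero. But $m(s_i,.)<0$, so no trajectory from $(x^{s_i},\lambda e)$ with $\lambda\in[\lambda_1,\lambda_2]$ is feasible. Take $\eta:=1-\lambda_1/\lambda^*$. □

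**Proof of Corollary 3.4.** Adding $f_0$ to $f$ leaves the maximizing triples unchanged and adds $2p\cdot f_0$ to $D$. So $(T)$ on a compact set persists for small $f_0$, and Theorem 3.1 gives (b).

Conversely, suppose that $(T)$ fails at $(z^*,p,u)$. Let $Z\subset\Omega$ be a compact neighborhood of $z^*$. For every $\delta>0$, the choice $f_0=-\delta p/|p|$ makes $D$ negative at this triple. Theorem 3.3 then contradicts (b). □

## 6. Examples

In all the examples $B_j=\mathbb R^n$, unless stated otherwise.

**Example 6.1 (full actuation and a start at rest are not enough).** Identify $\mathbb R^2$ with $\mathbb C$, and consider a particle subject to a gyroscopic force:
$$\text{minimize }\operatorname{Im}x(2\pi),\qquad\ddot x=i\dot x+u,\quad|u|\le1,\quad|x+7|\ge1,\quad x(0)=\dot x(0)=0.$$
The control $\bar u=e^{it/2}$ gives $\bar x=4e^{it/2}-2e^{it}-2$. With $c=\cos(t/2)$ we have
$$|\bar x+7|^2-1=8(1+c)(8-5c),\qquad\operatorname{Im}\bar x=4(1-c)\sin(t/2).$$
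So $\bar x$ is feasible and touches the obstacle only at $\bar x(2\pi)=-8$.

Every trajectory satisfies $|x(t)|\le\int_0^t|e^{is}-1|\,ds<8$ for $t<2\pi$. A trajectory close to $\bar x$ with $\operatorname{Im}x(2\pi)<0$ would therefore cross the real axis in $(-8,-6)$, inside the obstacle. Hence $\bar x$ is a local minimizer.

Conditions (i)–(iii) of Theorem 2.1 give $q_0=-(a+i)$ on $[0,2\pi)$, for some $a\ge0$, and then
$$q_1(t)=2(a+i)\sin(t/2)\,\bar u(t).$$
This is not a non-negative multiple of $\bar u(t)$, so (iv) fails. There is no normal multiplier.

Here $D=2|p|+p\cdot i\dot x$. Thus $(T)$ holds exactly at speeds below $2$, whereas $\bar x$ reaches speed $4$. If any speed limit below $2$ is imposed, Theorem 2.1 applies to every minimizer that starts at rest at an interior point, whatever the set $A$ satisfying $(H1)$ and the cost satisfying $(H4)$.

**Example 6.2 ($(H3)(a)$ and $(H5)$ cannot be dropped).** Let $n=1$, $k=2$, $A=[0,\infty)$ and $U=[-1,1]$, and minimize $\dot x(T)$. Consider two cases:

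* $\ddot x=-x+u$, with $E_0=\{(2,0)\}$ and $T=\pi$. Only $(H3)(a)$ fails.
* $\ddot x=u$, with $E_0=\{(\frac12,-1)\}$ and $T=1$. Only $(H5)$ fails.

In both cases $x(T)\ge0$ forces $u\equiv1$. This control is feasible, hence optimal. A normal multiplier would have $q_1$ continuous with $q_1(T)=-1$, whereas (iv) requires $q_1\ge0$.

**Example 6.3 (Theorem 3.2 is sharp).** We combine an oscillation in a wedge, as in [1] and [4], with a small step near the vertex. Let $n=4$, $T=1$, $x^{(k)}=u$ and
$$A:=\{|x_2|\le x_1,\ x_3\ge\min(x_1,x_4)\},\qquad U:=\operatorname{co}\{0,\ (1,\pm R,0,0),\ (\tfrac12,0,1,0)\}.$$
Subscripts now denote coordinates in $\mathbb R^4$. The vector $(\frac12,0,1,0)$ satisfies (1) at every point of $A$, so (2) holds. Let
$$\hat x(t):=\Big(\frac{t^k}{k!},\ \frac{t^k}{k!}\sin(\log t),\ 0,\ \varepsilon\Big),$$
and let $R$ bound $|\hat x_2^{(k)}|$. This trajectory starts at rest in $A$, and $\rho(\hat z)\le\varepsilon$.

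Let $x$ be feasible with the same initial state, and define $r$ by $r^k/k!=\varepsilon$. Since $x_1(r)\le\varepsilon=x_4$, feasibility gives $x_3(r)\ge x_1(r)$. Since $u_1+u_3/2\le1$, it follows that $x_1(r)\le2\varepsilon/3$. Hence $\int_0^r(1-u_1)\,dt\ge r/(3k)$. As $u_1\le1$, this loss is permanent:
$$\hat x_1(t)-x_1(t)\ge c\,r\,t^{k-1}\qquad\text{for } t\ge2r,$$
where $c>0$ depends only on $k$. This proves that the $L^\infty$ rate is optimal.

Now put $d:=\hat x_2-x_2$ and $t_j:=e^{-\pi(j+1/2)}$. The constraint $|x_2|\le x_1$ gives
$$(-1)^{j+1}d(t_j)\ge c\,r\,t_j^{k-1}\qquad\text{whenever } t_j\ge2r.$$
Suppose that $t_{j+k}\ge2r$. All terms of the divided difference of $d$ at $t_j,\dots,t_{j+k}$ have the same sign, so its modulus is at least $cr/t_j$. Subtracting from $d$ its Taylor polynomial of degree $k-1$ at $t_{j+k}$ shows that this modulus is at most
$$\frac C{t_j}\int_{t_{j+k}}^{t_j}|d^{(k)}|\,dt.$$
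Each such integral is therefore at least $cr/C$. The number of non-overlapping intervals $[t_{j+k},t_j]$ in $[2r,1]$ is of order $|\log r|$. Consequently, for small $\varepsilon$,
$$\|z-\hat z\|_{W^{1,1}}\ge c'\,\varepsilon^{1/k}|\log\varepsilon|.$$
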